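# A dichotomy for box-coverages of convex multi-objective optimization problems with many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** General bounds on the size of an approximation of the nondominated set are exponential in the number $m$ of objectives. We determine when this growth is unavoidable for convex problems, with an additive tolerance $\varepsilon$ measured relative to a Lipschitz bound. Every class of such problems that is closed under deleting objectives and adding linear inequalities has a threshold $\gamma^*$. For $\varepsilon<\gamma^*$, some of its problems need exponentially many points. They also need exponentially many boxes if the upper bounds have to cover the unattainable part of the initial box. For $\varepsilon>\gamma^*$, $m^{O(\log m)}$ points or boxes suffice. Polynomially many points suffice for $\varepsilon>2\gamma^*$, and polynomially many boxes for $\varepsilon>3\gamma^*$. Hence, the growth is either polynomial for every fixed tolerance or exponential for every small one. The upper bounds are independent of the number of variables. They are obtained by averaging the solutions of polynomially many weighted sum problems, each with a bounded number of objectives. We also characterize the normed decision spaces with polynomial growth and find the exact degree of the number of points in the Euclidean case.

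**Keywords** Multi-objective optimization · Convex optimization · Many objectives · Enclosure · Box-coverage

**Mathematics Subject Classification** 90C25 · 90C29 · 90C59 · 46B07

## 1 Introduction

The nondominated set of a continuous multi-objective optimization problem is typically infinite, so algorithms replace it by a finite object. One such object is a set of attainable points that dominates every attainable point up to a tolerance $\varepsilon$. Another is an enclosure, or box-coverage, which is a union of thin boxes containing the nondominated set [10]. In both cases, the size of the object determines whether it can be used in further computations.

Eichfelder and Warnow [11] compute enclosures for any number $m$ of objectives, using the local upper bounds from [15]. They recommend their method mainly for convex problems with more variables than objectives. Their Halving Theorem yields a number of iterations that is linear in $m$. However, the number of bounds grows from one iteration to the next. In their Test Instance 4, passing from three to four objectives raises the computation time from 23 seconds to more than an hour. This leads to a question that does not depend on a particular algorithm: for which convex problems does a box-coverage have to grow exponentially with $m$?

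The known general bounds do not answer this. For multiplicative tolerances, the approximations in [17] and [8] are polynomial only for fixed $m$. Recently, Compton et al. [7] proved that every compact convex subset of $\mathbb R^m_+$ has a constant-factor approximation with $2^{O(m)}$ points, which is optimal in that generality.

The closest results come from learning theory and go back to the Sauer–Shelah lemma [20]. Improving on [3], Aiyer et al. [2] determine the growth of maximum norm covering numbers of a bounded function class restricted to $m$ points. It is exponential below a critical radius, at most $m^{O(\log m)}$ above it, and polynomial above four times that radius. Applied to the set of attainable points, this gives much of our picture for linear objectives. For nonlinear objectives, covering numbers are the wrong quantity. Already in Euclidean space, the nondominated set can contain exponentially many well separated points and still have an enclosure of polynomial size, see Test Instance 1.

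In this paper, we answer the question for every class of convex problems that is closed under deleting objectives and adding linear inequalities. We scale the objectives so that their linearizations vary by at most one on the feasible set. The deciding quantity, which we call the sampling gap, measures how far the mean of a few randomly chosen objectives can be pushed below an affine lower bound of a weighted sum. It defines a threshold $\gamma^*$ for the class. Below this threshold the worst-case size is exponential, and above it the size is at most $m^{O(\log m)}$. It is polynomial above $2\gamma^*$ for point sets and above $3\gamma^*$ for enclosures. The lower bound for enclosures concerns complete ones (Definition 2.2), such as those built from local upper bounds.

The main tool is our Averaging Theorem, a one-sided version of the approximate Carathéodory theorem of Maurey [18] that needs no assumption on a norm. The overall route, a minimax argument followed by a sparsification, follows Moran and Yehudayoff [16]. We credit further borrowed ideas where they are used.

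In Sect. 2 we fix the setting and define the sampling gap. In Sect. 3 we derive lower and upper bounds from weighted sums with few objectives. Section 4 contains the algorithm, the exponential lower bound and the Dichotomy Theorem. In Sect. 5 we apply the results to specific problem classes.

## 2 Notations and definitions

We write $[m]:=\{1,\dots,m\}$, denote the all-ones vector by $e$, and compare vectors component-wise. We consider

$$\min_x\ f(x)\quad\text{s.t.}\quad x\in S \tag{MOP}$$

with convex functions $f_i:\mathbb R^n\to\mathbb R$, $i\in[m]$, and a nonempty compact convex set $S\subseteq\mathbb R^n$. Throughout, (MOP) is assumed to be *normalized*, i.e.,

$$v^\top(x-x')\le 1\quad\text{for all } x,x',\hat x\in S,\ i\in[m],\ v\in\partial f_i(\hat x). \tag{2.1}$$

This can always be achieved by scaling, and it fixes the unit of the tolerance. It holds, for instance, if the objectives are 1-Lipschitz in a norm in which $S$ has diameter at most one.

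Using a subgradient at $x'$, we obtain for $a,b,b'\in S$ and $\theta\in[0,1]$ that

$$x=(1-\theta)a+\theta b,\quad x'=(1-\theta)a+\theta b'\quad\Longrightarrow\quad f(x')\le f(x)+\theta e. \tag{2.2}$$

In particular, each $f_i$ varies by at most one on $S$.

We denote by $\mathcal N$ the nondominated set, i.e., the set of minimal elements of $f(S)$. Every point of $f(S)$ lies above a point of $\mathcal N$. The upper image $\mathcal P:=f(S)+\mathbb R^m_+$ is closed and convex. As initial box we use $B:=[z,Z]$ with $z_i:=\min_S f_i-1$ and $Z_i:=\max_S f_i+1$.

**Definition 2.1** A finite set $R\subseteq f(S)$ is an *$\varepsilon$-approximation* if for every $x\in S$ there is $a\in R$ with $a\le f(x)+\varepsilon e$.

**Definition 2.2** Let $L,U\subseteq\mathbb R^m$ be finite with $\mathcal N\subseteq L+\mathbb R^m_+$ and $\mathcal N\subseteq U-\mathbb R^m_+$. The *enclosure* $\mathcal A(L,U)$ is the union of the boxes $[l,u]$ with $l\in L$, $u\in U$ and $l\le u$. Its *width* is the largest value of $s(l,u):=\min_i(u_i-l_i)$ over these boxes. We call the enclosure *complete* if $B\setminus\mathcal P\subseteq U-\mathbb R^m_+$.

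Enclosures and their width are taken from [10]. Completeness holds whenever $U$ is the local upper bound set of some attainable points with respect to $B$, as in [11]. Indeed, the closed set $U-\mathbb R^m_+$ then contains $\operatorname{int}(B)\setminus\mathcal P$. Without such a condition a small width may carry no information: if one objective is constant, a single box of width zero contains $\mathcal N$.

Relations between the width and $\varepsilon$-approximations are studied in detail in [23]. We only need the following one.

**Lemma 2.3** *If there is a complete enclosure with $K$ boxes and width at most $\varepsilon<1$, then there is an $\varepsilon$-approximation with at most $K$ points.*

*Proof* Let $L_0$ consist of all $l\in L$ that lie below a point of $\mathcal N$. Each of them is the lower corner of a box, so $|L_0|\le K$.

Let $l\in L_0$ and $\varepsilon'\in(\varepsilon,1)$. The component-wise maximum $y$ of $l+\varepsilon'e$ and $z$ belongs to $B$. If $y\notin\mathcal P$, then $y\le u$ for some $u\in U$ and $s(l,u)\ge\varepsilon'$, a contradiction. Hence, $a\le y$ for some $a\in f(S)$. As $a>z$, it follows that $y=l+\varepsilon'e$. Letting $\varepsilon'\downarrow\varepsilon$, compactness yields $a^l\in f(S)$ with $a^l\le l+\varepsilon e$. These points form an $\varepsilon$-approximation. □

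Let $\Lambda$ be the set of probability vectors in $\mathbb R^m$, and let $f_\lambda:=\lambda^\top f$. For a tuple $I=(i_1,\dots,i_d)\in[m]^d$ and $y\in\mathbb R^m$, we set

$$f_I:=\frac1d\sum_{\nu=1}^d f_{i_\nu},\qquad y_I:=\frac1d\sum_{\nu=1}^d y_{i_\nu}.$$

We write $I\sim\lambda^d$ if the entries of $I$ are drawn independently according to $\lambda$.

**Definition 2.4** For $d\in\mathbb N$, the *sampling gap* of (MOP) is

$$\gamma_d=\gamma_d(f,S):=\sup\Big\{\mathbb E_{I\sim\lambda^d}\max_{x\in S}\big(h(x)-f_I(x)\big)\ \Big|\ \lambda\in\Lambda,\ h\text{ affine},\ h\le f_\lambda\text{ on }S\Big\}.$$

Since $\mathbb E\,y_I=\lambda^\top y$, adding a constant vector to $f$ does not change $\gamma_d$. After such a shift, all $f_i$ map $S$ into $[0,1]$, and so $\gamma_d\le1$. Choosing $h$ as a linearization of $f_\lambda$ at a point of $S$ shows that $\gamma_d\ge0$.

**Lemma 2.5** *Let $Q\subseteq S$ be nonempty, compact and convex, let $\lambda\in\Lambda$, and let $h$ be affine with $h\le f_\lambda$ on $Q$. Then there are $\hat x\in Q$ and $v^i\in\partial f_i(\hat x)$ such that the functions $h_i(x):=f_i(\hat x)+(v^i)^\top(x-\hat x)$ satisfy $\sum_i\lambda_ih_i\ge h$ on $Q$. Moreover, $h_i\le f_i$, and each $h_i$ varies by at most one on $S$.*

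*Proof* Let $\hat x$ minimize $f_\lambda-h$ on $Q$. The optimality condition and the sum rule [19, Theorems 27.4 and 23.8] give $v^i\in\partial f_i(\hat x)$ with $(\sum_i\lambda_iv^i-\nabla h)^\top(x-\hat x)\ge0$ for all $x\in Q$. Thus, $\sum_i\lambda_ih_i-h\ge f_\lambda(\hat x)-h(\hat x)\ge0$ on $Q$. The remaining claims follow from convexity and (2.1). □

We also use Hoeffding's inequality [14]. Let $d$ numbers from an interval of length $c$ be drawn independently, or without replacement from a finite list. Then their mean exceeds its expectation by $\eta$ or more with probability at most $\exp(-2d\eta^2/c^2)$. The same bound holds for deviations below the expectation.

## 3 Computing lower and upper bounds

In this section we fix $d\in\mathbb N$, a number $\gamma\ge\gamma_d$, and $\delta\in(0,1]$. The only subproblems that we solve are the weighted sum problems

$$\min_x\ f_I(x)\quad\text{s.t.}\quad x\in S \tag{WS($I$)}$$

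for $I\in[m]^d$. We denote the optimal value by $\varphi(I)$ and fix an arbitrary optimal solution $x(I)$.

### 3.1 Upper bounds

Choose $x^0\in S$ and define the grids

$$G_i:=\{f_i(x^0)-2+j\delta\mid j=0,\dots,\lceil4/\delta\rceil\}.$$

Each $G_i$ has at most $6/\delta$ elements, and its range contains $[z_i,Z_i]$. For a tuple $I$ of any length $r$ and $b\in\mathbb R$, let $U(I,b)$ be the set of all $u\in G_1\times\dots\times G_m$ with

$$u_I\le b+\delta\qquad\text{and}\qquad u_i=\max G_i\ \text{ for all } i \text{ not occurring in } I.$$

Then $|U(I,b)|\le(6/\delta)^r$, and rounding up shows that

$$y\in B,\ \ y_I\le b\quad\Longrightarrow\quad y\in U(I,b)-\mathbb R^m_+. \tag{3.1}$$

The next lemma is a Helly-type statement in the spirit of [1].

**Lemma 3.1** *Let $R$ be an $\varepsilon$-approximation, $L:=R-\varepsilon e$ and $U:=\bigcup_{I\in[m]^d}U(I,\varphi(I)+\gamma)$. Then $\mathcal A(L,U)$ is a complete enclosure of width at most $\varepsilon+\gamma+\delta$, and $|U|\le(6m/\delta)^d$.*

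*Proof* Clearly, $\mathcal N\subseteq L+\mathbb R^m_+$, and the bound on $|U|$ holds. Let $y\in B\setminus\operatorname{int}(\mathcal P)$. Separating $y$ from $\mathcal P$ gives $\lambda\in\Lambda$ with $\lambda^\top y\le f_\lambda$ on $S$. Definition 2.4 with the constant function $h=\lambda^\top y$ yields

$$\mathbb E_{I\sim\lambda^d}\big(y_I-\varphi(I)\big)\le\gamma.$$

Hence, $y_I\le\varphi(I)+\gamma$ for some $I$, and $y\in U-\mathbb R^m_+$ by (3.1). This applies to all points of $\mathcal N$ and of $B\setminus\mathcal P$.

For $l\in L$ and $u\in U(I,\varphi(I)+\gamma)$, we have $l_I\ge\varphi(I)-\varepsilon$. Therefore, $s(l,u)\le u_I-l_I\le\varepsilon+\gamma+\delta$. □

### 3.2 Lower bounds

It remains to find a small approximation $R$. The points $x(I)$ themselves need not be suitable, since they can be poor in all objectives outside $I$. We therefore average them. For $\lambda\in\Lambda$ let

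$$\bar x(\lambda):=\mathbb E_{I\sim\lambda^d}\,x(I)\in S.$$

For $J\in[m]^k$, let $\lambda^J\in\Lambda$ be the vector of relative frequencies in $J$, so that $f_{\lambda^J}=f_J$. We define

$$X_k:=\{\bar x(\lambda^J)\mid J\in[m]^k\},\qquad |X_k|\le m^k.$$

This construction is known as bagging [5]. The following proof combines it with the usual replace-one stability argument [12,22]. Linearizations are used for a related purpose in [6].

**Lemma 3.2** *For every $x\in S$ there is $y\in\operatorname{conv}f(X_k)$ with $y\le f(x)+(\gamma+d/k)e$.*

*Proof* Let $\lambda\in\Lambda$, and let $h$ be a linearization of $f_\lambda$ at $\bar x(\lambda)$. With $I\sim\lambda^d$, we get

$$f_\lambda(\bar x(\lambda))=\mathbb E\,h(x(I))\le\mathbb E\,f_I(x(I))+\gamma\le\mathbb E\,f_I(x)+\gamma=f_\lambda(x)+\gamma. \tag{3.2}$$

Next, draw $J=(j_1,\dots,j_k)\sim\lambda^k$ and, independently, $i\sim\lambda$. Let $J(\nu)$ arise from $J$ by replacing $j_\nu$ with $i$. We have

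$$\bar x(\lambda^J)=k^{-d}\sum_{t\in[k]^d}x(j_{t_1},\dots,j_{t_d}),$$

and at most a fraction $d/k$ of the tuples $t$ contain $\nu$. Thus, (2.2) gives

$$f_i(\bar x(\lambda^J))\le f_i(\bar x(\lambda^{J(\nu)}))+d/k.$$

The pair $(J(\nu),i)$ has the same distribution as $(J,j_\nu)$. Taking expectations, averaging over $\nu\in[k]$, and applying (3.2) to $\lambda^J$, we obtain

$$\mathbb E\,f_\lambda(\bar x(\lambda^J))\le\mathbb E\,f_J(\bar x(\lambda^J))+\frac dk\le f_\lambda(x)+\gamma+\frac dk .$$

So for every $\lambda\in\Lambda$ there is $\xi\in X_k$ with $\lambda^\top(f(\xi)-f(x))\le\gamma+d/k$. The claim follows from the minimax theorem for matrix games. □

A random sample of $O(\log m)$ points of $X_k$ approximates such a convex combination in all objectives, but this only leads to $m^{O(\log m)}$ points. For a polynomial bound, the number of points in an average must be independent of $m$. The next theorem achieves this. Its indexing of points by tuples is inspired by Assouad's duality argument [4].

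**Theorem 3.3** (Averaging Theorem) *Let $X\subseteq S$ be finite, $y\in\operatorname{conv}f(X)$, and $k\ge2$ an integer. Then there is an arithmetic mean $x'$ of $k^{d+1}$ points of $X$, repetitions allowed, with*

$$f(x')\le y+\Big(\gamma+\frac{d+1}{k}\Big)e.$$

*Proof* After shifting $f$, we may assume $y=0$. Then there is a probability distribution $\alpha$ on $X$ with $\mathbb E_{\xi\sim\alpha}f(\xi)=0$. For nonempty $Y\subseteq X$ let

$$c(Y):=\min_{x\in\operatorname{conv}Y}\ \max_{i\in[m]}f_i(x).$$

By the minimax theorem for convex-concave functions [19, Corollary 37.3.2], there is $\lambda(Y)\in\Lambda$ with $f_{\lambda(Y)}\ge c(Y)$ on $\operatorname{conv}Y$. Lemma 2.5, applied to the constant function $c(Y)$, gives an affine function $h^Y$ with

$$h^Y\le f_{\lambda(Y)}\text{ on }S,\qquad h^Y\ge c(Y)\text{ on }Y,\qquad h^Y\ge c(Y)-1\text{ on }S. \tag{3.3}$$

We fix $\lambda(Y)$ and $h^Y$ for every $Y$.

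Now draw independent points $\xi^t\sim\alpha$, one for each $t\in[k]^d$, and define the nonempty sets

$$Y_j:=\{\xi^t\mid j\text{ does not occur in }t\},\qquad j\in[k].$$

First, consider a fixed outcome of these draws. Let $\lambda$, $h$ and $\bar c$ be the means over $j\in[k]$ of $\lambda(Y_j)$, $h^{Y_j}$ and $c(Y_j)$, respectively. Then $h\le f_\lambda$ on $S$. Each $\xi^t$ belongs to $Y_j$ for all but at most $d$ indices $j$. Hence, (3.3) implies

$$h(\xi^t)\ge\bar c-d/k\quad\text{for all }t\in[k]^d.$$

We can generate $I\sim\lambda^d$ by choosing $t\in[k]^d$ uniformly and then drawing $i_\nu\sim\lambda(Y_{t_\nu})$ independently for $\nu\in[d]$. Bounding the maximum in Definition 2.4 from below by the value at $\xi^t$ yields

$$\gamma\ \ge\ \bar c-\frac dk-\frac1{d\,k^d}\sum_{t\in[k]^d}\sum_{\nu=1}^d\lambda(Y_{t_\nu})^\top f(\xi^t). \tag{3.4}$$

Next, we take the expectation of (3.4) over the points $\xi^t$. Since $t_\nu$ occurs in $t$, the set $Y_{t_\nu}$ is determined by the points $\xi^{t'}$ with $t'\ne t$. Thus, $\lambda(Y_{t_\nu})$ is independent of $\xi^t$, and every term of the double sum has expectation zero. Consequently, $\mathbb E\,\bar c\le\gamma+d/k$. In particular, there are $Y\subseteq X$ with $|Y|\le k^d$ and $x\in\operatorname{conv}Y$ with $f(x)\le(\gamma+d/k)e$.

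Finally, round the coefficients of $x$ down to multiples of $k^{-(d+1)}$, and assign the remaining weight to one point of $Y$. This weight is at most $1/k$. The resulting point $x'$ has the required form, and $f(x')\le f(x)+e/k$ by (2.2). □

## 4 Computing the box-coverage

### 4.1 Main algorithm

Algorithm 1 combines these constructions. After step 1 it solves no further optimization problem.

> **Algorithm 1** Box-coverage by averaging
>
> **Input:** $d\in\mathbb N$, a bound $\gamma\ge\gamma_d$, and $\delta\in(0,1]$
> **Output:** an approximation $R$ and bound sets $L,U$
>
> 1. Solve (WS($I$)) for all $I\in[m]^d$.
> 2. Set $k:=\lceil(d+1)/\delta\rceil$ and compute $X_k$.
> 3. Let $R$ be the set of all $f(x')$, where $x'$ is a mean of $k^{d+1}$ points of $X_k$.
> 4. Set $L:=R-(2\gamma+2\delta)e$ and $U:=\bigcup_{I\in[m]^d}U(I,\varphi(I)+\gamma)$.

**Theorem 4.1** *Let $d,\gamma,\delta,k$ be as in Algorithm 1.*

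1. *The set $R$ is a $(2\gamma+2\delta)$-approximation with at most $m^{k^{d+2}}$ points. The enclosure $\mathcal A(L,U)$ is complete, has width at most $3\gamma+3\delta$, and has at most $m^{k^{d+2}}(6m/\delta)^d$ boxes.*
2. *Let $r:=\lfloor8k\delta^{-2}\ln m\rfloor+1$. The same subproblems yield a $(\gamma+2\delta)$-approximation with at most $m^{kr}$ points, and a complete enclosure of width at most $\gamma+4\delta$ with at most $m^{kr}(6m/\delta)^r$ boxes.*

*Proof* Since $(d+1)/k\le\delta$, the first statement follows from Lemma 3.2, Theorem 3.3 and Lemma 3.1.

For the second statement, let $M$ be the set of all means of $r$ points of $f(X_k)$, so that $|M|\le m^{kr}$. Given $x\in S$, take $y$ from Lemma 3.2. Draw $\xi^1,\dots,\xi^r\in X_k$ independently according to the coefficients of $y$. As $m\exp(-2r\delta^2)<1$, Hoeffding's inequality and convexity show that some outcome satisfies

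$$f\Big(\frac1r\sum_\nu\xi^\nu\Big)\le\frac1r\sum_\nu f(\xi^\nu)\le y+\delta e\le f(x)+(\gamma+2\delta)e.$$

Thus, the images of all means of $r$ points of $X_k$ form the required approximation. Moreover, $L':=M-(\gamma+2\delta)e$ satisfies $\mathcal N\subseteq L'+\mathbb R^m_+$.

For $I\in[m]^r$ let $\psi(I):=\min_{\xi\in X_k}f_I(\xi)$, and define

$$U':=\bigcup_{I\in[m]^r}U(I,\psi(I)+\delta).$$

Let $y\in B\setminus\operatorname{int}(\mathcal P)$, and choose $\lambda\in\Lambda$ with $\lambda^\top y\le f_\lambda$ on $S$. For $\xi\in X_k$, the entries of $y-f(\xi)$ lie in $[-2,2]$. Since $m^k\exp(-r\delta^2/8)<1$, Hoeffding's inequality for $I\sim\lambda^r$ gives a tuple $I$ with $y_I\le\psi(I)+\delta$. By (3.1), $\mathcal A(L',U')$ is a complete enclosure.

Finally, $l\in L'$ and $u\in U(I,\psi(I)+\delta)$ satisfy $l_I\ge\psi(I)-\gamma-2\delta$ and $u_I\le\psi(I)+2\delta$. Hence, $s(l,u)\le\gamma+4\delta$. □

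### 4.2 Problems that need exponentially many boxes

Next, we show that a large sampling gap is an obstacle for every algorithm.

**Theorem 4.2** *Let $\varepsilon,\eta>0$ and $\gamma_d(f,S)>\varepsilon+4\eta$. Then one can keep at most $\lceil2d/\eta\rceil$ of the objectives and add one linear inequality to $S$ such that the new problem is feasible and each of its $\varepsilon$-approximations has at least*

$$\frac{\eta^2}{4}\exp\Big(\frac{\eta^2d}{2}\Big)$$

*points.*

*Proof* Choose $\lambda$ and $h$ as in Definition 2.4 with $\mathbb E\max_S(h-f_I)>\varepsilon+4\eta$. By Lemma 2.5, we may assume $h=\sum_i\lambda_ih_i$ with linearizations $h_i$ at some $\hat x\in S$. After a shift we have $f(\hat x)=0$, so all $f_i$ and $h_i$ map $S$ into $[-1,1]$. For each $I\in[m]^d$, fix a maximizer $w(I)$ of $h-f_I$ on $S$.

Let $k:=\lceil2d/\eta\rceil$, draw $J\sim\lambda^k$, and set $H:=\frac1k\sum_{\nu=1}^k h_{j_\nu}$. For a $d$-element set $\sigma\subseteq[k]$, let $J_\sigma$ be the corresponding subtuple of $J$, and define

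$$w_\sigma:=w(J_\sigma),\qquad D(\sigma):=H(w_\sigma)-f_{J_\sigma}(w_\sigma).$$

The entries of $J$ outside $\sigma$ are independent of $J_\sigma$. Therefore,

$$\mathbb E\big(H(w_\sigma)\mid J_\sigma\big)\ge\frac{k-d}{k}\,h(w_\sigma)-\frac dk\ge h(w_\sigma)-\eta .$$

As $J_\sigma\sim\lambda^d$, this gives $\mathbb E\,D(\sigma)>\varepsilon+3\eta$ for every $\sigma$. We fix an outcome $J$ for which the mean of $D(\sigma)$ over all $\sigma$ exceeds $\varepsilon+3\eta$.

Since $D\le2$, at least a fraction $\eta/2$ of all $\sigma$ satisfy $D(\sigma)>\varepsilon+2\eta$. The range of $H$ on $S$ is covered by $\lceil1/\eta\rceil\le2/\eta$ intervals of length $\eta$. Hence, there are $b\in\mathbb R$ and a family $\Sigma$, containing at least a fraction $\eta^2/4$ of all $\sigma$, with

$$b\le H(w_\sigma)\le b+\eta\quad\text{and}\quad f_{J_\sigma}(w_\sigma)<b-\varepsilon-\eta\qquad\text{for all }\sigma\in\Sigma. \tag{4.1}$$

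We keep the objectives occurring in $J$ and add the inequality $H(x)\ge b$. All points $w_\sigma$ with $\sigma\in\Sigma$ remain feasible.

Let $R$ be an $\varepsilon$-approximation of the new problem. By (4.1), for each $\sigma\in\Sigma$ there is $a\in R$ with $a_{J_\sigma}<b-\eta$. On the other hand, $f_J\ge H$ implies $a_J\ge b$ for every $a\in R$. By Hoeffding's inequality for sampling without replacement, a fixed $a$ satisfies $a_{J_\sigma}<b-\eta$ for at most a fraction $\exp(-\eta^2d/2)$ of all $\sigma$. Thus, $|R|\exp(-\eta^2d/2)\ge\eta^2/4$. □

### 4.3 Threshold and dichotomy

**Definition 4.3** A nonempty class $\mathcal C$ of normalized convex problems, with arbitrary numbers of variables and objectives, is *hereditary* if it is closed under deleting some but not all objectives and under adding a linear inequality that keeps the problem feasible. Its *threshold* is

$$\gamma^*:=\inf_{d\in\mathbb N}\ \sup_{(f,S)\in\mathcal C}\gamma_d(f,S)\in[0,1].$$

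We denote by $P_{\mathcal C}(m,\varepsilon)$ the worst-case size of a smallest $\varepsilon$-approximation among the problems in $\mathcal C$ with at most $m$ objectives. Likewise, $K_{\mathcal C}(m,\varepsilon)$ is the worst-case minimum number of boxes of a complete enclosure of width at most $\varepsilon$.

**Theorem 4.4** (Dichotomy Theorem) *Let $\mathcal C$ be a hereditary class of normalized convex problems, and fix $\varepsilon>0$. As $m\to\infty$, the following holds, with constants depending only on $\mathcal C$ and $\varepsilon$.*

1. *If $\varepsilon<\gamma^*$, then $P_{\mathcal C}(m,\varepsilon)$ and $K_{\mathcal C}(m,\varepsilon)$ are at least $2^{\Omega(m)}$.*
2. *If $\varepsilon>\gamma^*$, then both are at most $m^{O(\log m)}$.*
3. *If $\varepsilon>2\gamma^*$, then $P_{\mathcal C}(m,\varepsilon)\le m^{O(1)}$. If $\varepsilon>3\gamma^*$, then $K_{\mathcal C}(m,\varepsilon)\le m^{O(1)}$.*

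*The upper bounds are attained by solving $m^{O(1)}$ weighted sum problems with $O(1)$ objectives each.*

*In particular, either $\gamma^*=0$ and both quantities are polynomially bounded for every $\varepsilon>0$, or $\gamma^*>0$ and both grow at least exponentially for every $\varepsilon<\gamma^*$.*

*Proof* Let $\varepsilon<\gamma^*$. Choose $\eta>0$ with $\varepsilon+4\eta<\gamma^*$, and for large $m$ set $d:=\lfloor\eta m/2\rfloor$. Some problem in $\mathcal C$ has $\gamma_d>\varepsilon+4\eta$. The problem derived from it in Theorem 4.2 belongs to $\mathcal C$ and has at most $m$ objectives. This proves the lower bound for $P_{\mathcal C}$, and Lemma 2.3 transfers it to $K_{\mathcal C}$.

Now let $\varepsilon>j\gamma^*$ with $j\in\{1,2,3\}$. Choose $d$ such that $\gamma:=\sup_{\mathcal C}\gamma_d$ satisfies $j\gamma<\varepsilon$, and then choose $\delta\in(0,1]$ with $j\gamma+4\delta\le\varepsilon$. These parameters do not depend on $m$ or $n$. Hence, Theorem 4.1 gives all remaining claims. □

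## 5 Results for specific problem classes

### 5.1 Results for normed decision spaces

For a real Banach space $E$, let $\mathcal C(E)$ consist of all problems whose decision space is a finite-dimensional subspace of $E$, whose feasible set has diameter at most one, and whose objectives are convex and 1-Lipschitz. This class is hereditary.

The space $E$ *contains $\ell_1^n$ uniformly* if for all $n$ and all $\theta\in(0,1)$ there are unit vectors $b^1,\dots,b^n$ with $\|\sum_jx_jb^j\|\ge\theta\|x\|_1$ for all $x\in\mathbb R^n$. If this fails, then by theorems of Giesy and Pisier the dual $E^*$ has a type $p>1$, see [9, Chapter 13]. This means that there is a constant $C$ with

$$\mathbb E\Big\|\sum_\nu\pm v^\nu\Big\|\le C\Big(\sum_\nu\|v^\nu\|^p\Big)^{1/p}$$

for all finite families in $E^*$ and independent uniform signs.

**Corollary 5.1** *If $E$ contains $\ell_1^n$ uniformly, then $\mathcal C(E)$ has threshold $1$, so the growth is exponential for every $\varepsilon<1$. Otherwise it has threshold $0$, so the growth is polynomial for every $\varepsilon>0$.*

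*Proof* In the first case, take $n=2^m$ such vectors $b^\sigma$, indexed by $\sigma\in\{-1,1\}^m$, and set

$$S:=\operatorname{conv}\{b^\sigma/2\},\qquad f_i\Big(\sum_\sigma x_\sigma b^\sigma\Big):=\theta\sum_\sigma\sigma_ix_\sigma .$$

This problem belongs to $\mathcal C(E)$. Let $\lambda$ be uniform and $h:=f_\lambda$. Given $I\in[m]^d$, choose $\sigma_i=-1$ exactly for those $i$ that occur in $I$. At $b^\sigma/2$ we have $h-f_I\ge\theta(1-d/m)$. Letting $m\to\infty$ and $\theta\to1$ gives $\gamma^*=1$.

In the second case, let $\lambda$ and $h$ be as in Definition 2.4, and apply Lemma 2.5 with $Q=S$. Extend the $v^i$ to elements of the unit ball of $E^*$. With $v_\lambda:=\sum_i\lambda_iv^i$ and $v_I:=\frac1d\sum_\nu v^{i_\nu}$, we have on $S$

$$h-f_I\le f_\lambda(\hat x)-f_I(\hat x)+\|v_\lambda-v_I\|. \tag{5.1}$$

The difference $f_\lambda(\hat x)-f_I(\hat x)$ has expectation zero. By symmetrization, $\mathbb E\|v_\lambda-v_I\|\le2Cd^{1/p-1}$. Thus, $\gamma^*=0$. □

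For example, the growth is polynomial for each $\ell_p$ norm with $1<p<\infty$, uniformly in $n$. It is exponential for the $\ell_1$ norm and for the maximum norm.

### 5.2 Results for Euclidean decision spaces

The degree in Theorem 4.1 is very large. In the Euclidean case, the best degree for the number of points can be found exactly. The upper bound adapts the standard potential argument of regularized online learning [21]. Such arguments were turned into covering bounds for linear functions in [24].

**Theorem 5.2** *Let $0<\varepsilon<1/2$ and $T:=\lceil1/(4\varepsilon^2)\rceil-1$. Consider the problems with $S\subseteq\{x\mid\|x\|_2\le1/2\}$ and convex objectives that are 1-Lipschitz in the Euclidean norm. Each of them has an $\varepsilon$-approximation with at most $\binom{m+T}{T}$ points, and a complete enclosure of width at most $\varepsilon$ with $(m/\varepsilon)^{O(1/\varepsilon^2)}$ boxes. For fixed $\varepsilon$, the worst-case number of points is $\Theta(m^T)$.*

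*Proof* For $w\in\mathbb N_0^m$, let $x_w$ be the minimizer and $\Phi(w)$ the minimal value of $w^\top f(x)+\|x\|_2^2/(2\varepsilon)$ on $S$. Let $e^i$ be the $i$-th unit vector. Strong convexity and the Lipschitz condition give

$$\Phi(w+e^i)\ge\Phi(w)+f_i(x_w)+\min_{\rho\ge0}\Big(\frac{\rho^2}{2\varepsilon}-\rho\Big)=\Phi(w)+f_i(x_w)-\frac\varepsilon2 .$$

Suppose that the $\binom{m+T}{T}$ points $f(x_w)$ with $e^\top w\le T$ do not form an $\varepsilon$-approximation. Then there is $x\in S$ such that every such $w$ has an index $i$ with $f_i(x_w)>f_i(x)+\varepsilon$. Passing from $w$ to $w+e^i$ increases $\Psi(w):=\Phi(w)-w^\top f(x)$ by more than $\varepsilon/2$. Starting from $\Psi(0)\ge0$, after $T+1$ steps we reach

$$\Psi(w)>(T+1)\frac\varepsilon2\ge\frac1{8\varepsilon}.$$

This contradicts $\Psi(w)\le\|x\|_2^2/(2\varepsilon)\le1/(8\varepsilon)$.

By (5.1) and a variance estimate, $\gamma_d\le d^{-1/2}$. The enclosure is obtained from Lemma 3.1 with an $(\varepsilon/3)$-approximation, $d=\lceil9/\varepsilon^2\rceil$ and $\gamma=\delta=\varepsilon/3$.

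For the lower bound, let $f(x)=x$ on the ball of radius $1/2$ in $\mathbb R^m$, and put $\beta:=1/(2\sqrt T)-\varepsilon>0$. For each $T$-element subset of $[m]$, the vector equal to $-1/(2\sqrt T)$ on it and zero elsewhere is attainable. Hence, some point of any $\varepsilon$-approximation is at most $-\beta$ on this subset. An attainable point has at most $(2\beta)^{-2}$ such entries. Therefore, at least $(2\beta)^{2T}\binom mT$ points are needed. □

### 5.3 Two test instances

**Test Instance 1** This instance shows that our upper bounds cannot be obtained by covering $f(S)$ or $\mathcal N$ in the maximum norm. It is modeled on the examples for the failure of uniform convergence in [22,13]. Index the variables by $\sigma\in\{0,1\}^k$, and consider the $m=2k$ objectives

$$f_{(j,b)}(x):=\Big(\sum_{\sigma:\ \sigma_j\ne b}x_\sigma^2\Big)^{1/2},\qquad j\in[k],\ b\in\{0,1\},$$

on $S:=\operatorname{conv}\{e^\sigma/2\}$. The point $e^\sigma/2$ is the only feasible point at which all $f_{(j,\sigma_j)}$ vanish, so its image is nondominated. Thus, $\mathcal N$ contains $2^{m/2}$ points at mutual distance $1/2$ in the maximum norm. Nevertheless, Theorem 5.2 applies and gives enclosures of polynomial size for every fixed width.

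**Test Instance 2** This instance shows that the dichotomy fails without closure under linear inequalities. For $n\ge3$ and $q:=\ln n$, let $f(x):=-x$ on $S:=\{x\in\mathbb R^n_+\mid\|x\|_q\le1\}$. Consider all problems obtained from these by deleting objectives. With $m$ objectives, the task is to approximate from above every $y\in\mathbb R^m_+$ with $\|y\|_q\le1$ by another such vector, where $q\ge\ln m$.

Fix $\varepsilon>0$ and put $\theta:=m^{-1/q}$. At most $m^{1-\ln(1+\varepsilon/2)}$ entries of $y$ exceed $\theta+\varepsilon/2$. Round these down to multiples of $\varepsilon/2$, and replace all other entries by $\theta$. The resulting vector $y'$ satisfies $\|y'\|_q^q\le2$. Hence, $2^{-1/q}y'$ is feasible, and for large $m$ it is at least $y-\varepsilon e$. There are only $2^{o(m)}$ possible vectors $y'$, so the number of points needed is subexponential for every $\varepsilon$.

Now let $\varepsilon=1/10$ and $m=n=k^2$. Any $k$ entries can equal $\exp(-1/2)>0.6$ simultaneously, whereas a feasible point has at most $2^q=m^{\ln2}$ entries of size at least $1/2$. Counting the $k$-element subsets shows that at least $m^{(1-\ln2)\sqrt m}$ points are needed. Thus, the growth is not polynomial either.

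## 6 Conclusions

For hereditary classes of normalized convex problems, the sampling gap decides whether approximations and complete box-coverages have to grow exponentially with the number of objectives. Above the threshold $\gamma^*$, polynomially many weighted sum problems with boundedly many objectives provide all the solutions that are needed. The remaining work consists of averaging and evaluating them.

Two questions remain open. First, we do not know whether polynomial size holds for every $\varepsilon>\gamma^*$. Up to $2\gamma^*$ for points and $3\gamma^*$ for boxes, we have proved only the bound $m^{O(\log m)}$. Second, the degree in Theorem 4.1 is exponential in $d\log(d/\delta)$, so Algorithm 1 establishes a complexity bound and is not meant as a practical method. It would be of interest whether a degree polynomial in $d$ and $1/\delta$ is always possible.

## References

1. Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T.: Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. **64**, 233–258 (2020)
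2. Aiyer, S., Mansour, Y., Moran, S., Shao, H., Waknine, T.: Scale-sensitive shattering: learnability and evaluability at optimal scale (2026). arXiv:2605.13684
3. Alon, N., Ben-David, S., Cesa-Bianchi, N., Haussler, D.: Scale-sensitive dimensions, uniform convergence, and learnability. J. ACM **44**(4), 615–631 (1997)
4. Assouad, P.: Densité et dimension. Ann. Inst. Fourier **33**(3), 233–282 (1983)
5. Breiman, L.: Bagging predictors. Mach. Learn. **24**, 123–140 (1996)
6. Carmon, D., Livni, R., Yehudayoff, A.: The sample complexity of ERMs in stochastic convex optimization (2023). arXiv:2311.05398
7. Compton, S., Lugosi, G., Mourtada, J., Qian, J., Zhivotovskiy, N.: Ratio covers of convex sets and optimal mixture density estimation (2026). arXiv:2602.16142
8. Diakonikolas, I., Yannakakis, M.: Small approximate Pareto sets for biobjective shortest paths and other problems. SIAM J. Comput. **39**(4), 1340–1371 (2009)
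9. Diestel, J., Jarchow, H., Tonge, A.: Absolutely Summing Operators. Cambridge University Press (1995)
10. Eichfelder, G., Kirst, P., Meng, L., Stein, O.: A general branch-and-bound framework for continuous global multiobjective optimization. J. Glob. Optim. **80**(1), 195–227 (2021)
11. Eichfelder, G., Warnow, L.: An approximation algorithm for multi-objective optimization problems using a box-coverage. J. Glob. Optim. **83**(2), 329–357 (2022)
12. Elisseeff, A., Evgeniou, T., Pontil, M.: Stability of randomized learning algorithms. J. Mach. Learn. Res. **6**, 55–79 (2005)
13. Feldman, V.: Generalization of ERM in stochastic convex optimization: the dimension strikes back (2016). arXiv:1608.04414
14. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
15. Klamroth, K., Lacour, R., Vanderpooten, D.: On the representation of the search region in multi-objective optimization. Eur. J. Oper. Res. **245**(3), 767–778 (2015)
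16. Moran, S., Yehudayoff, A.: Sample compression schemes for VC classes. J. ACM **63**(3), Article 21 (2016)
17. Papadimitriou, C.H., Yannakakis, M.: On the approximability of trade-offs and optimal access of web sources. In: Proceedings of the 41st IEEE Symposium on Foundations of Computer Science, pp. 86–92 (2000)
18. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé 5. École Polytechnique (1981)
19. Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)
20. Sauer, N.: On the density of families of sets. J. Comb. Theory Ser. A **13**, 145–147 (1972)
21. Shalev-Shwartz, S.: Online learning and online convex optimization. Found. Trends Mach. Learn. **4**(2), 107–194 (2012)
22. Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K.: Learnability, stability and uniform convergence. J. Mach. Learn. Res. **11**, 2635–2670 (2010)
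23. Warnow, L.: A common quality theory for approximations of the nondominated set in multi-objective optimization (2026). arXiv:2612.38840
24. Zhang, T.: Covering number bounds of certain regularized linear function classes. J. Mach. Learn. Res. **2**, 527–550 (2002)
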